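# Sparse preconditioning for the method of reflections: a separation between Laplace and Stokes problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pairs of holes a symmetric positive definite preconditioner for the three-dimensional method of reflections has to couple. For Laplace problems with $N$ holes satisfying a separation condition, $9N$ nonzero blocks give a condition number independent of $N$. The corresponding statement for Stokes problems is false. If separated holes of comparable size fill a cube far from the outer boundary, then order $N^{4/3}$ blocks are necessary and sufficient for a bounded condition number. More precisely, for such configurations and $1\le t\le N^{1/3}$, the best condition number attainable with order $N^{4/3}/t$ blocks has order $t^{2/3}$, up to a factor $\log(et)$.

## 1. Introduction

We study the sparsity of preconditioners for the method of reflections in perforated domains in $\mathbb R^3$. The method solves a boundary value problem with $N$ holes by superposing solutions of problems with one hole. Laurent, Legendre, and Salomon [8] analyzed it through orthogonal projections. Ciaramella, Gander, Halpern, and Salomon [6] related it to block iterations and introduced coarse corrections.

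Park [12] recently gave a common analysis of Laplace and Stokes problems under a separation condition. His one-level preconditioner has $N$ nonzero blocks and condition number $O(N^{2/3})$. His two-level preconditioner has a bounded condition number, but it inverts a dense coarse matrix and in general couples all $N^2$ pairs of holes. This raises the following question.

*How many pairs of holes must be coupled to obtain a given condition number, and is the answer the same for both models?*

There is evidence in both directions. Inverses of Green matrices of scalar elliptic operators admit, under suitable hypotheses, approximate Cholesky factors with polylogarithmically many entries per column [13]. For Stokes flow, Balboa Usabiaga et al. [1] observed growing iteration counts for the resistance problem and attributed them to the lack of a two-body approximation of the resistance matrix. We know of no earlier lower bound for this problem that covers arbitrary sparsity patterns.

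We show that the two models behave differently. For the Laplace problem, $9N$ blocks reproduce the two-level bound of [12] for every separated configuration (Theorem 3.3). This follows quickly from graph sparsification [2]. Our main results concern the Stokes problem when separated holes of comparable size fill a cube far from the outer boundary (Assumption 4.1), as in the cubic arrays tested in [12]. For $1\le t\le N^{1/3}$, we prove the following.

- Every symmetric positive definite preconditioner with at most $N^{4/3}/t$ nonzero blocks has condition number at least a constant times $t^{2/3}/\log(et)$ (Theorem 5.2).
- Some such preconditioner with $O(N^{4/3}/t)$ nonzero blocks has condition number $O(t^{2/3})$ (Theorem 6.4).

Thus the threshold for scalability is exactly of order $N^{4/3}$. With $O(N)$ blocks, the optimal condition number is $N^{2/9}$ up to a logarithm. Reaching it requires long-range couplings, since couplings of bounded range cannot improve on the order $N^{2/3}$ (Theorem 5.4).

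The obstruction is incompressibility. If the holes move apart, fluid must be drawn between them, which costs much more energy than a smooth divergence-free motion. The lower bound shows that a row involving far fewer than $N^{1/3}$ holes cannot distinguish these motions. The upper bound uses $N^{1/3}$ holes per row to estimate fluxes through closed surfaces.

Section 2 recalls the dual formulation and the results that we use. Section 3 reduces the question to constant boundary data and treats the Laplace problem. Section 4 describes the Stokes resistance matrix. Lower and upper bounds are proved in Sections 5 and 6, and Section 7 concludes.

### 1.1. Notation

SPD stands for symmetric positive definite. For an SPD operator $C$, we set $\|v\|_C^2=\langle Cv,v\rangle$. Symmetric matrices are identified with their quadratic forms and ordered accordingly. The spectral condition number is denoted by $\kappa(\cdot)$, the Euclidean norm by $|\cdot|$, and the number of nonzero blocks of a block operator by $\operatorname{nb}(\cdot)$.

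We write $x\lesssim y$ if $x\le Cy$, and $x\eqsim y$ if also $y\lesssim x$. The constant $C$ is absolute in Sections 2 and 3. Afterwards it may depend on the geometric parameters $\beta$ and $a_*$, but on nothing else.

## 2. The method of reflections

This section fixes the setting, which is that of [12], and states the known results needed later.

### 2.1. Model problems

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. It contains connected Lipschitz holes $O_1,\dots,O_N$ with disjoint closures, and the perforated domain is connected. Write $\Gamma_i=\partial O_i$. For the Laplace problem, set
$$V=H_0^1(\Omega),\qquad W_i=H^{1/2}(\Gamma_i),\qquad \nu=1.$$
For the Stokes problem, set
$$V=\{v\in H_0^1(\Omega)^3:\operatorname{div}v=0\},\qquad W_i=\Big\{w\in H^{1/2}(\Gamma_i)^3:\int_{\Gamma_i}w\cdot n_i\,ds=0\Big\},\qquad \nu=3.$$
Let $W=\prod_iW_i$, let $\gamma\colon V\to W$ be the trace, and define $A\colon V\to V^*$ by $\|v\|_A=|v|_{H^1(\Omega)}$.

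The solution with boundary data $g\in W$ minimizes $\|v\|_A$ subject to $\gamma v=g$. It equals $A^{-1}\gamma^*\lambda$, where
$$S\lambda=g,\qquad S=\gamma A^{-1}\gamma^*.$$
The operator $S$ is SPD [12, Proposition 3.1], and
$$\|w\|_{S^{-1}}^2=\min\{|v|_{H^1(\Omega)}^2:v\in V,\ \gamma v=w\}.\tag{2.1}$$
Let $D$ be the block diagonal part of $S$. Applying $D^{-1}$ amounts to one parallel reflection step.

A *preconditioner* is an SPD operator $B\colon W\to W^*$. Its blocks $B_{ij}\colon W_j\to W_i^*$ may be arbitrary bounded operators.

### 2.2. Relevant existing results

The following condition is in force throughout.

**Assumption 2.1.** There are $0<\beta\le1$ and balls $B(x_i,a_i)\supset O_i$ such that the balls $U_i=B(x_i,(1+\beta)a_i)$ are disjoint and contained in $\Omega$.

**Lemma 2.2** ([12, Lemmas 4.4, 4.5, and 5.2]). *Under Assumption 2.1, the following hold.*

(a) *Let $v$ be of class $H^1$ on $U_i$, and divergence-free in the Stokes case. There is $\mathcal R_iv\in V$ that vanishes outside $U_i$, equals $v$ on $B(x_i,a_i)$, and satisfies*
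$$|\mathcal R_iv|_{H^1}^2\lesssim\beta^{-\nu}\big(|v|_{H^1(U_i)}^2+a_i^{-2}\|v\|_{L^2(U_i)}^2\big).$$

(b) *$\|\mu\|_D^2\lesssim\beta^{-\nu}\|\mu\|_S^2$ for every $\mu\in W^*$.*

(c) *$\|\mu\|_S^2\lesssim\beta^{-\nu}\|\mu\|_D^2$ if every $\mu_i$ annihilates the constants.*

We also use four discrete results. Here $J_n$ is the $n\times n$ matrix with all entries $1/n$. For $j\in\mathbb Z_h$, the symbol $|j|$ denotes the distance from $j$ to $h\mathbb Z$.

**Lemma 2.3.**

(a) [2, Theorem 1.1] *A weighted graph on $N$ vertices with Laplacian $L$ has a reweighted subgraph with at most $4N$ edges whose Laplacian satisfies $L\le\widetilde L\le9L$.*

(b) [9, Theorem 1.1] *For $n\ge1$ and $d\ge3$, there is an average $X$ of $d$ permutation matrices of size $n$ with $\|X-J_n\|\le2d^{-1/2}$.*

(c) [10] *If $h\ge2$ is a power of two, there is an odd $g$ such that $g/h$ has partial quotients at most $3$. Consequently, $|j|\,|gj|\ge h/5$ for $0\ne j\in\mathbb Z_h$.*

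(d) [15, Theorem 4.4.5] *A real $k\times k$ matrix with independent centered entries in $[-1,1]$ has norm $\lesssim\sqrt k+u$ with probability at least $1-2e^{-u^2}$, for every $u>0$.*

## 3. Constant boundary modes and the Laplace problem

In this section, we replace the question about operators by one about matrices.

Let $W_0\subset W$ consist of the data that are constant on each $\Gamma_i$. We identify it with $\mathbb R^N$ for the Laplace problem and with $\mathbb R^{3N}$ for the Stokes problem. Define the matrix $K$ by
$$\xi\cdot K\xi=\|\xi\|_{S^{-1}}^2,\qquad\xi\in W_0.$$
This is the capacitance matrix in the first case and the translational resistance matrix in the second.

Let $\pi\colon W\to W_0$ be the $D^{-1}$-orthogonal projection, which acts on each hole separately. For an SPD matrix $M$ on $W_0$, define $B_M$ by
$$\langle B_Mw,w\rangle=\pi w\cdot M\pi w+\beta^{-\nu}\|w-\pi w\|_{D^{-1}}^2.\tag{3.1}$$
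For $i\neq j$, the block $(B_M)_{ij}$ vanishes whenever $M_{ij}$ does.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds. If $K\le M\le\kappa K$, then $B_M$ is SPD and $\kappa(B_MS)\lesssim\beta^{-2\nu}\kappa$. Conversely, if $B$ is a preconditioner and $M$ is the restriction of its form to $W_0$, then $\kappa(K^{-1}M)\le\kappa(BS)$, and $B_{ij}=0$ implies $M_{ij}=0$.*

*Proof.* Set $w'=w-\pi w$ and $\mu=D^{-1}w'$. Each $\mu_i$ annihilates the constants, so Lemma 2.2(c) gives
$$\|w'\|_{D^{-1}}^2=\langle\mu,w\rangle\le\|\mu\|_S\|w\|_{S^{-1}}\lesssim\beta^{-\nu/2}\|w'\|_{D^{-1}}\|w\|_{S^{-1}}.$$
Lemma 2.2(b) implies $S^{-1}\lesssim\beta^{-\nu}D^{-1}$. Hence
$$\|w'\|_{S^{-1}}^2\lesssim\beta^{-\nu}\|w'\|_{D^{-1}}^2\lesssim\beta^{-2\nu}\|w\|_{S^{-1}}^2.\tag{3.2}$$
The triangle inequality now gives $S^{-1}\lesssim B_M\lesssim\beta^{-2\nu}\kappa S^{-1}$. The converse follows by restricting the Rayleigh quotient of $B$ and $S^{-1}$ to $W_0$. ∎

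**Remark 3.2.** Let $D_0$ be the block diagonal matrix of the form $\|\cdot\|_{D^{-1}}^2$ on $W_0$. Then
$$B_Mw=D^{-1}\big(\beta^{-\nu}(w-\pi w)+D_0^{-1}M\pi w\big).$$
Applying $B_M$ therefore takes one product with $M$ and one parallel reflection step.

If $S_0$ is the coarse matrix of [12], then $\xi\cdot D_0S_0^{-1}D_0\xi=\min\{\|w\|_{S^{-1}}^2:\pi w=\xi\}$. By (3.2), this form is equivalent to $K$ for fixed $\beta$. Our results thus apply equally to sparse approximations of $S_0^{-1}$.

**Theorem 3.3.** *For the Laplace problem under Assumption 2.1, there is a preconditioner with $\operatorname{nb}(B)\le9N$ and $\kappa(BS)\lesssim\beta^{-2}$.*

*Proof.* Replacing $v$ by $|v|$ in (2.1), with data $e_i-e_j$, shows that $K_{ij}\le0$ for $i\ne j$. Replacing $v$ by $\min\{v,1\}$, with data $\mathbf 1+\epsilon e_i$, and letting $\epsilon\downarrow0$ shows that $(K\mathbf 1)_i\ge0$. So $K$ is a graph Laplacian plus a nonnegative diagonal matrix. Apply Lemma 2.3(a) to the Laplacian and keep the diagonal matrix. The result $M$ has at most $9N$ nonzero entries and satisfies $K\le M\le9K$. Proposition 3.1 finishes the proof. ∎

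## 4. Geometric assumptions and the resistance matrix

From here on, we consider the Stokes problem. This section shows that, when the holes fill a cube, $K$ is equivalent to an explicit form on a lattice.

### 4.1. Geometric assumptions

For a power of two $m\ge2$, set
$$\Lambda_m=\{0,\dots,m-1\}^3,\qquad\Lambda_m^\circ=\{1,\dots,m-1\}^3,\qquad Q_z=z+[0,1)^3.$$

**Assumption 4.1.** In addition to Assumption 2.1, the following hold after a translation and a dilation, for a power of two $m\ge4$ and some $a_*>0$.

1. The cube $[0,m]^3$ lies in $\Omega$ at distance at least $m$ from $\partial\Omega$.
2. All centers $x_i$ lie in $[0,m)^3$, and every cell $Q_z$ with $z\in\Lambda_m$ contains at least one of them.
3. We have $a_i\le1$, and every hole contains a ball of radius $a_*$.

Each cell then contains boundedly many centers, so $N\eqsim m^3$. No periodicity or spherical shape is required. The arrays of [12, Section 6.3] with at least four spheres per side satisfy the assumption with $\beta=1/2$ and $a_*=0.15$.

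### 4.2. The lattice energy

A *lattice field* is a map $\xi\colon\Lambda_m\to\mathbb R^3$, with components $\xi_{z,a}$. Let $P_m$ be the space of functions on $\mathbb Z^3$ supported in $\Lambda_m^\circ$. For $p\in P_m$, define
$$(\nabla_\Lambda p)_{z,a}=p(z+e_a)-p(z),\qquad(\operatorname{div}_\Lambda\xi)_z=\sum_{a=1}^3(\xi_{z,a}-\xi_{z-e_a,a})\quad(z\in\Lambda_m^\circ).$$
Then $\nabla_\Lambda p$ is supported in $\Lambda_m$, and $\xi\cdot\nabla_\Lambda p=-\sum_zp(z)(\operatorname{div}_\Lambda\xi)_z$.

Let $G$ be the orthogonal projection onto $\nabla_\Lambda P_m$. Let $|\delta\xi|^2$ be the sum of $|\xi_z-\xi_{z'}|^2$ over pairs of nearest neighbors. The lattice energy is
$$E(\xi)=|\delta\xi|^2+m^{-2}|\xi|^2+|G\xi|^2\le14|\xi|^2.\tag{4.1}$$
Testing with $p(z)=\operatorname{dist}(z,\mathbb Z^3\setminus\Lambda_m^\circ)$ shows that
$$\operatorname{div}_\Lambda\xi\gtrsim m^{-1}\text{ on }\Lambda_m^\circ\quad\Longrightarrow\quad|G\xi|^2\gtrsim m^3.\tag{4.2}$$
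For a vector field $v$ of class $H^1$, let $\Phi(v)_{z,a}$ be the integral of $v_a$ over the face between $Q_z$ and $Q_{z+e_a}$. If $\operatorname{div}v=0$, then $G\Phi(v)=0$.

Choose one representative hole in every cell. For $\xi\in W_0$, let $\xi^\circ$ be the lattice field of its values at the representatives, and let $z(i)$ be the index of the cell containing $x_i$.

The term $|G\xi^\circ|^2$ in the next lemma is the friction in Darcy's law. The proof uses local divergence corrections, as in Tartar's derivation of that law [14]. A related norm equivalence for the pressure is proved in [16].

**Lemma 4.2.** *Suppose that Assumption 4.1 holds. Then*
$$\xi\cdot K\xi\eqsim E(\xi^\circ)+\sum_{i=1}^N|\xi_i-\xi^\circ_{z(i)}|^2,\qquad\xi\in W_0.\tag{4.3}$$

*Proof.* Extend functions in $V$ by zero. Let $Q_z^*$ be the cube of side $7$ concentric with $Q_z$. It contains $U_i$ whenever $|z(i)-z|_\infty\le1$, and these cubes have bounded overlap. If $\bar v_z$ is the mean of $v$ on $Q_z^*$, the Poincaré and trace inequalities give
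$$\|v-\bar v_z\|_{L^2(Q_z^*)}+|\Phi(v)_z-\bar v_z|\lesssim|v|_{H^1(Q_z^*)}.\tag{4.4}$$

Let $v$ be the minimizer in (2.1) with data $\xi$. It equals $\xi_i$ in $O_i$, so $|\xi_i-\bar v_z|\lesssim|v|_{H^1(Q_z^*)}$ for $|z(i)-z|_\infty\le1$. This bounds $|\delta\xi^\circ|^2$ and the sum in (4.3) by a constant times $|v|_{H^1}^2$. It also gives $|G\xi^\circ|\le|\xi^\circ-\Phi(v)|\lesssim|v|_{H^1}$. Finally, $m^{-2}\sum_z|\bar v_z|^2\lesssim\|v\|_{L^6}^2\lesssim|v|_{H^1}^2$. This proves the lower bound in (4.3).

For the upper bound, set $\eta=\xi^\circ-G\xi^\circ$. Then $\operatorname{div}_\Lambda\eta=0$ and $|\delta\eta|^2+m^{-2}|\eta|^2\lesssim E(\xi^\circ)$. Let $Q'=(1,m)^3$, and let $Q''\subset\Omega$ be the concentric cube with twice the side.

Interpolate $\eta$ trilinearly and extend the interpolant by reflection. Multiply it by a cutoff that is supported in $Q''$, equals one on $[0,m]^3$, and has gradient $O(1/m)$. The fluxes of this field differ from $\eta$ by $O(|\delta\eta|)$ in the Euclidean norm. Adding a multiple of a fixed bubble function at each face, we obtain $v_0\in H_0^1(Q'')^3$ with
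$$\Phi(v_0)=\eta,\qquad|v_0|_{H^1}^2\lesssim E(\xi^\circ).$$

The divergence of $v_0$ has mean zero on each cell in $Q'$, and hence also on $Q''\setminus\overline{Q'}$. On a bounded Lipschitz domain, an $L^2$ function of mean zero is the divergence of an $H_0^1$ field with comparable seminorm, and the constant is invariant under dilations [7, Theorem III.3.1]. Apply this on each of these sets and subtract the resulting fields. We obtain $v_1\in V$ with $|v_1|_{H^1}^2\lesssim E(\xi^\circ)$ and $\Phi(v_1)_z=\eta_z$ for $z\in\Lambda_m^\circ$.

For every $i$, choose $z\in\Lambda_m^\circ$ with $|z(i)-z|_\infty\le1$. By (4.4),
$$\|v_1-\xi_i\|_{L^2(U_i)}\lesssim|v_1|_{H^1(Q_z^*)}+|(G\xi^\circ)_z|+|\xi_z^\circ-\xi_{z(i)}^\circ|+|\xi_{z(i)}^\circ-\xi_i|.$$
The field $v_1+\sum_i\mathcal R_i(\xi_i-v_1)$ has trace $\xi$. By Lemma 2.2(a), its energy is at most a constant times the right-hand side of (4.3). ∎

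In the next statement, the blocks of a matrix on lattice fields are the $3\times3$ blocks indexed by pairs of sites.

**Corollary 4.3.** *Suppose that Assumption 4.1 holds.*

(a) *For every preconditioner $B$, there is a matrix $M$ on lattice fields with $\kappa^{-1}E\le M\le E$ and $\kappa\lesssim\kappa(BS)$. Its block $M_{zz'}$ is nonzero only if $B_{ij}\ne0$ for some $i,j$ with $z(i)=z$ and $z(j)=z'$.*

(b) *If $E\le M\le\kappa E$, there is a preconditioner with $\operatorname{nb}(B)\lesssim\operatorname{nb}(M)$ and $\kappa(BS)\lesssim\kappa$.*

*Proof.* For (a), restrict $B$ to data in $W_0$ that take one value per cell, apply Lemma 4.2, and rescale. For (b), replace $E$ by $M$ on the right-hand side of (4.3), rescale, and apply Proposition 3.1. ∎

## 5. Lower bounds

In this section, we test sparse matrices on the expanding motion
$$f_z=\frac{z-x_0}{m},\qquad x_0=\Big(\frac m2,\frac m2,\frac m2\Big).$$
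We have $|f_z|\le1$, and (4.2) gives $E(f)\gtrsim m^3$.

### 5.1. Short rows

The field $f$ is a superposition of point sources. We move each source to infinity along rays that avoid the support of a given row. Such a displacement is a superposition of dipoles, and each dipole agrees on that support with a divergence-free field. Integration along curves that stay away from a singular set is a standard route to weighted Poincaré inequalities; see [4].

**Lemma 5.1.** *Let $1\le k\le m$, and let $F$ be a matrix with $|F\xi|^2\le E(\xi)$ for all lattice fields $\xi$. Suppose that row $l$ of $F$ vanishes outside a set $Z_l$ of $k_l$ sites, where $1\le k_l\le k$. Then*
$$\sum_l\frac{(Ff)_l^2}{k_l}\lesssim mk\log^2\frac{em}{k}.$$

*Proof.* **Step 1: representation by sources.** Let $\Psi(x)=-1/(4\pi|x|)$ and $\mathcal B=B(x_0,2m)$. Choose $\phi\in C_c^\infty(\mathcal B)$, radial about $x_0$, such that $\phi=3/m$ on $B(x_0,m)$, $0\le\phi\le3/m$, and $|\nabla\phi|\lesssim m^{-2}$. Newton's theorem gives $f_z=(\nabla\Psi*\phi)(z)$. If $(b_{l,z})_z$ denotes row $l$, then
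$$(Ff)_l=\int p_l\phi\,dx,\qquad p_l(x)=\sum_{z\in Z_l}b_{l,z}\cdot\nabla\Psi(z-x).$$
Set
$$\tau=\frac km,\qquad u_l(x)=\tau\sum_{z\in Z_l}\frac1{|x-z|},\qquad\chi_l=\min\{u_l,1\}.$$
We split $(Ff)_l=I_l+I_l'$, where $I_l=\int p_l\phi(1-\chi_l)$ and $I_l'=\int p_l\phi\chi_l$.

**Step 2: an estimate for dipoles.** Let $w$ be smooth, divergence-free, and in $H^1(\mathbb R^3)^3$, and put $\xi^y=(w(z-y))_{z\in\Lambda_m}$. We have
$$\|w-w(\cdot+x)\|_{L^2}\le|x|\,|w|_{H^1},\qquad|G\xi^y|\le|\xi^y-\Phi(w(\cdot-y))|.$$
Integrating each term of $E(\xi^y)$ in $y$ therefore gives
$$\int_{\mathbb R^3}E(\xi^y)\,dy\lesssim m^3\big(|w|_{H^1}^2+m^{-2}\|w\|_{L^2}^2\big).\tag{5.1}$$

Let $\zeta_h=h^{-3}\zeta(\cdot/h)$ be a radial mollifier supported in $B(0,h)$, and define
$$w_{h,a}=\nabla\partial_a(\Psi*\zeta_h)-\zeta_he_a,\qquad a=1,2,3.$$
This field is divergence-free and equals $\nabla\partial_a\Psi$ outside $B(0,h)$. By scaling, $\|w_{h,a}\|_{L^2}^2\eqsim h^{-3}$ and $|w_{h,a}|_{H^1}^2\eqsim h^{-5}$.

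Put $d_l(y)=\operatorname{dist}(y,Z_l)$. Where $d_l(y)\ge h$, we have $\partial_ap_l(y)=-\sum_zb_{l,z}\cdot w_{h,a}(z-y)$. The hypothesis on $F$ and (5.1) yield
$$\sum_l\|\nabla p_l\|_{L^2(\{d_l\ge h\})}^2\lesssim m^3(h^{-5}+m^{-2}h^{-3}),\qquad h>0.\tag{5.2}$$

**Step 3: the terms $I_l$.** Fix $l$ and a point $x$ with $u_l(x)\le1$. For $z\in Z_l$, set
$$\alpha_z=\Big(\frac{\tau}{|x-z|}+\frac1k\Big)^{1/2}.$$
Then $\sum_z\alpha_z^2\le2$, and in particular $\alpha_z<\pi/2$. Call a direction admissible if its angle with $z-x$ is at least $\alpha_z$ for every $z\in Z_l$. A cap of angular radius $\alpha$ occupies at most the fraction $\alpha^2/4$ of the sphere, so at least half of all directions are admissible.

If $y$ lies on an admissible ray from $x$, then $|y-z|\ge\max\{|x-y|,|x-z|\}\sin\alpha_z$ for every $z\in Z_l$. Consequently,
$$\tau|x-y|+\frac{|x-y|^2}{k}\le\frac{\pi^2}4d_l(y)^2.\tag{5.3}$$
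Since $p_l$ vanishes at infinity, we may integrate along each admissible ray and average over the directions. This gives
$$|p_l(x)|\lesssim\int_{\{y:\ (5.3)\text{ holds}\}}\frac{|\nabla p_l(y)|}{|x-y|^2}\,dy.$$

Suppose that $h\le d_l(y)<2h$. The integral of $|x-y|^{-2}$ over those $x\in\mathcal B$ that satisfy (5.3) is at most a constant times
$$\omega(h)=\min\{h^2/\tau,\ \sqrt k\,h,\ m,\ m^3/h^2\}.$$
The first two bounds come from (5.3), and the third from the radius of $\mathcal B$. The last is needed only for $h>8m$, where $|x-y|\ge h/2$.

The set $\{d_l<2h\}$ has volume $\lesssim k_lh^3$, and $1-\chi_l$ vanishes where $u_l>1$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$|I_l|\lesssim\frac{\sqrt{k_l}}m\sum_{h\in2^{\mathbb Z}}\omega(h)h^{3/2}\|\nabla p_l\|_{L^2(\{d_l\ge h\})}.$$
By Minkowski's inequality and (5.2),
$$\Big(\sum_l\frac{I_l^2}{k_l}\Big)^{1/2}\lesssim\sqrt m\sum_{h\in2^{\mathbb Z}}\omega(h)\Big(\frac1h+\frac1m\Big).$$
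The terms with $h>m$ have a bounded sum. A term with $h\le m$ is at most $2\min\{hm/k,\sqrt k,m/h\}$. These terms decay geometrically outside the interval $[k^{3/2}/m,\ m/\sqrt k]$, which contains $O(\log(em/k))$ dyadic numbers. Thus
$$\sum_l\frac{I_l^2}{k_l}\lesssim mk\log^2\frac{em}k.$$

**Step 4: the terms $I_l'$.** Since $\chi_l=1$ near $Z_l$, we have
$$\|\nabla\chi_l\|_{L^2(\mathbb R^3)}^2=\int\nabla\chi_l\cdot\nabla u_l\,dx=4\pi\tau k_l.$$
The Hölder and Sobolev inequalities give $\|\chi_l\|_{L^2(\mathcal B)}\lesssim m\|\nabla\chi_l\|_{L^2}$, and hence $|\phi\chi_l|_{H^1}^2\lesssim\tau k_l/m^2$.

Let $H^{-1}(\mathcal B)$ carry the norm dual to $|\cdot|_{H^1}$. By (4.1), $\|F\|^2\le14$. Expanding in an orthonormal basis of $H^{-1}(\mathcal B)$, we find
$$\sum_l\|p_l\|_{H^{-1}(\mathcal B)}^2\le14\sum_{z,a}\|\partial_a\Psi(z-\cdot)\|_{H^{-1}(\mathcal B)}^2\le42\sum_z\|\Psi(z-\cdot)\|_{L^2(\mathcal B)}^2\lesssim m^4.$$
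Therefore $\sum_l(I_l')^2/k_l\lesssim\tau m^2=mk$. Together with Step 3, this proves the lemma. ∎

### 5.2. Arbitrary sparsity patterns

A sparse matrix may have some long rows, but not enough of them to change the conclusion.

**Theorem 5.2.** *Consider the Stokes problem under Assumption 4.1, and let $1\le t\le N^{1/3}$. Every preconditioner with $\operatorname{nb}(B)\le N^{4/3}/t$ satisfies*
$$\kappa(BS)\gtrsim\frac{t^{2/3}}{\log(et)}.$$

*Proof.* After decreasing $t$ by a bounded factor, we may assume that $t\le m$. Take $M$ and $\kappa$ from Corollary 4.3(a), and set
$$n=\operatorname{nb}(M)\lesssim m^4/t,\qquad k=mt^{-1/3},\qquad X=f\cdot Mf.$$
By (4.1), we have
$$|M\xi|^2\le14\,\xi\cdot M\xi\le14E(\xi).\tag{5.4}$$

Consider the block rows of $M$ with at most $k$ nonzero blocks. By (5.4), Lemma 5.1 applies to their scalar rows, divided by $\sqrt{14}$. Since $\sum_lk_l\le3n$, the Cauchy–Schwarz inequality bounds their contribution to $X$ by a constant times $\sqrt{nmk}\log(em/k)$.

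There are at most $n/k$ other block rows. They contribute at most $\sqrt{n/k}\,|Mf|\le\sqrt{14nX/k}$. It follows that
$$X\lesssim\sqrt{nmk}\,\log\frac{em}k+\frac nk\lesssim m^3t^{-2/3}\log(et).$$
On the other hand, $X\ge\kappa^{-1}E(f)\gtrsim m^3/\kappa$. ∎

Lemma 5.1 also limits factorized approximations, such as sparse inverse Cholesky factors in any ordering.

**Corollary 5.3.** *Consider the Stokes problem under Assumption 4.1. Let $F^\top F$ be an SPD matrix on $W_0$, where every row of $F$ involves at most $k$ holes and $1\le k\le m$. Whatever the number of rows,*
$$\kappa(K^{-1}F^\top F)\gtrsim\frac{(m/k)^2}{\log^2(em/k)}.$$

*Proof.* Restrict $F$ to data with one value per cell. By Lemma 4.2, we may rescale it so that $\kappa^{-1}E(\xi)\le|F\xi|^2\le E(\xi)$, with $\kappa\lesssim\kappa(K^{-1}F^\top F)$. Lemma 5.1 then gives $m^3/\kappa\lesssim|Ff|^2\lesssim mk^2\log^2(em/k)$. ∎

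### 5.3. Near-neighbor couplings

The bound is stronger when only nearby holes are coupled.

**Theorem 5.4.** *Consider the Stokes problem under Assumption 4.1, and let $1\le\rho\le m$. If a preconditioner satisfies $B_{ij}=0$ for $|x_i-x_j|>\rho$, then $\kappa(BS)\gtrsim(m/\rho)^2$.*

*Proof.* Take $M$ and $\kappa$ from Corollary 4.3(a). Let $\xi_z^\theta=\cos(\theta z_1)e_1$ and $\eta_z^\theta=\sin(\theta z_1)e_1$, and set
$$\psi(\theta)=\xi^\theta\cdot M\xi^\theta+\eta^\theta\cdot M\eta^\theta=\sum_{z,z'}(M_{zz'})_{11}\cos\big(\theta(z_1-z_1')\big).$$
This is an even trigonometric polynomial of degree at most $\rho+1$, with $0\le\psi\le14m^3$ and $\psi(0)\le E(\xi^0)=m$. Bernstein's inequality for $\psi''$ gives $\psi(1/m)\lesssim\rho^2m$. By (4.2), however, $\psi(1/m)\ge\kappa^{-1}E(\eta^{1/m})\gtrsim m^3/\kappa$. ∎

## 6. Sparse preconditioners for the Stokes problem

In this section, we match Theorem 5.2. The only dense term in $E$ is $|G\xi|^2$. We write it as a sum of products of fluxes through cubes and approximate each product by a sparse bilinear form.

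### 6.1. Coupling two faces

The following matrices combine random lifts of graphs (compare [3]) with the multiplier of a good lattice rule. The lift reduces the norm of the error. The multiplier sends low frequencies on one face to high frequencies on the other.

**Lemma 6.1.** *Let $r$ be a power of two, and let $k$ be a power of four with $\sqrt r\le k\le r^2$. There is a matrix $Y$, indexed by an $r\times r$ grid, with $k$ nonzero entries in each row and column, such that*
$$|x\cdot(Y-J_{r^2})y|\lesssim\min\Big\{k^{-1/2}|x|\,|y|,\ \frac rk|\delta x|\,|\delta y|\Big\}.$$
*Here $\delta$ denotes nearest-neighbor differences in the grid. If $k=r^2$, we can take $Y=J_{r^2}$.*

*Proof.* Assume that $h=r/\sqrt k\ge2$, and divide the grid into $k$ square patches of side $h$. Identify each patch with $\mathbb Z_h^2$ by listing each coordinate in the cyclic order
$$0,2,4,\dots,h-2,h-1,h-3,\dots,1.$$
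Neighbors in $\mathbb Z_h^2$ are then at distance at most two in the patch.

Let $x_c$ be the restriction of $x$ to patch $c$, and let $\hat x_c$ be its unitary Fourier transform. Put $\mathsf x(j)^2=\sum_c|\hat x_c(j)|^2$, and define $\mathsf y(j)$ in the same way. Then
$$\sum_{j\in\mathbb Z_h^2}\mathsf x(j)^2=|x|^2,\qquad\sum_{j\in\mathbb Z_h^2}|j|^2\mathsf x(j)^2\lesssim h^2|\delta x|^2.\tag{6.1}$$

Take $g$ from Lemma 2.3(c) and independent uniform shifts $\sigma_{cc'}\in\mathbb Z_h^2$. Define
$$x\cdot Yy=\frac1k\sum_{c,c'}\sum_{u\in\mathbb Z_h^2}x_c(u)\,y_{c'}(gu+\sigma_{cc'})=\frac1k\sum_j\sum_{c,c'}\hat x_c(-gj)\,e^{2\pi\mathrm ij\cdot\sigma_{cc'}/h}\,\hat y_{c'}(j).$$
Since $g$ is odd, each row and column has exactly one nonzero entry per patch. The term $j=0$ equals $x\cdot J_{r^2}y$.

For $j\ne0$, the $k\times k$ matrix $(e^{2\pi\mathrm ij\cdot\sigma_{cc'}/h})_{c,c'}$ has independent centered entries. Apply Lemma 2.3(d) to its real and imaginary parts with $u^2=\log(8h^2)\lesssim k$. A union bound shows that, for some choice of shifts, all these matrices have norm $\lesssim\sqrt k$. For this choice,
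$$|x\cdot(Y-J_{r^2})y|\lesssim k^{-1/2}\sum_{j\ne0}\mathsf x(gj)\,\mathsf y(j).$$
The first bound follows from (6.1). For the second, apply Lemma 2.3(c) to a nonzero coordinate of $j$ to get $|j|\,|gj|\ge h/5$. By (6.1), the last sum is then $\lesssim h|\delta x|\,|\delta y|$, and $h/\sqrt k=r/k$. ∎

### 6.2. Approximation of the projection

For $r=1,2,4,\dots,m/2$, consider the Kuhn triangulation of $(0,m)^3$ with mesh size $r$ and main diagonals parallel to $(1,1,1)$. Let $\varphi_{r,z}$, $z\in r\mathbb Z^3\cap(0,m)^3$, be its piecewise linear nodal functions. Identify $P_m$ with the finite element space for $r=1$, on which $|p|_{H^1}\eqsim|\nabla_\Lambda p|$.

The optimality of the BPX preconditioner [5, 11] states that every linear functional $\ell$ on this space satisfies
$$\sup_{p\neq0}\frac{\ell(p)^2}{|p|_{H^1}^2}\eqsim\sum_rr^{-1}\sum_z\ell(\varphi_{r,z})^2.$$
In particular,
$$|G\xi|^2\eqsim\sum_rq_r(\xi),\qquad q_r(\xi)=r^{-1}\sum_z(\xi\cdot\nabla_\Lambda\varphi_{r,z})^2.\tag{6.2}$$

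**Lemma 6.2.** *Let $\sqrt m\le k\le m$. There are symmetric matrices $G_0$ and $R$ on lattice fields such that $G_0+R$ has $O(k)$ nonzero entries per row and*
$$\xi\cdot G_0\xi\eqsim|G\xi|^2,\qquad|\xi\cdot R\eta|\lesssim\min\Big\{|\xi|\,|\eta|,\ \frac mk|\delta\xi|\,|\delta\eta|\Big\}.$$

*Proof.* **Step 1: fluxes through cubes.** Fix $r$, and for $0\le u<r$ set
$$T_{z,u}=z-u(1,1,1)+\{0,\dots,r-1\}^3\subset\Lambda_m^\circ.$$
For $y\in\mathbb Z^3$, the number of $u$ with $z+y\in T_{z,u}$ is
$$\big(r-\max\{0,y_1,y_2,y_3\}+\min\{0,y_1,y_2,y_3\}\big)_+=r\,\varphi_{r,z}(z+y).$$
Let $\vartheta_z\in\mathbb R^r$ have the entries $\vartheta_{z,u}=\xi\cdot\nabla_\Lambda1_{T_{z,u}}$. Then
$$q_r(\xi)=r^{-2}\sum_z\vartheta_z\cdot J_r\vartheta_z.$$

Each $\vartheta_{z,u}$ is a signed sum of six *face sums*, each of which adds one component of $\xi$ over an $r\times r$ square of sites. A given variable $\xi_{y,a}$ occurs in at most two faces at level $r$. Indeed, $y_a$ determines $u$, and the cubes with the same $u$ are disjoint. Since $\vartheta_z$ is unchanged when $\xi$ is replaced by $G\xi$, the Cauchy–Schwarz inequality gives
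$$r^{-2}\sum_z|\vartheta_z|^2\le12|G\xi|^2.\tag{6.3}$$

**Step 2: selection of pairs of cubes.** Let $d_r=\lceil d_0(m/r)^{1/4}\rceil$, and take $X_r$ from Lemma 2.3(b) with $n=r$ and $d=d_r$. Define the symmetric matrix $G_0$ by
$$\xi\cdot G_0\xi=\sum_rr^{-2}\sum_z\vartheta_z\cdot X_r\vartheta_z.$$
By (6.3), this differs from $\sum_rq_r(\xi)$ by at most
$$24\sum_rd_r^{-1/2}|G\xi|^2\lesssim d_0^{-1/2}|G\xi|^2.$$
For a sufficiently large absolute constant $d_0$, (6.2) yields $\xi\cdot G_0\xi\eqsim|G\xi|^2$.

**Step 3: coupling of faces.** Let $k_r$ be the least power of four that is at least $\min\{r^2,k\sqrt{r/m}\}$. Then
$$\sqrt r\le k_r\le\min\{r^2,4k\sqrt{r/m}\}.$$
Each product $r^{-2}\vartheta_{z,u}\vartheta_{z,u'}$ is a signed sum of $36$ terms $x\cdot J_{r^2}y$, where $x$ and $y$ are restrictions of $\xi$ to faces. In every such term, replace $J_{r^2}$ by the matrix of Lemma 6.1 with parameter $k_r$. Call the resulting symmetric matrix $G_0+R$. The number of nonzero entries in each row is at most a constant times
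$$\sum_rd_rk_r\lesssim k\sum_r(r/m)^{1/4}\lesssim k.$$

The matrices $X_r$ are doubly stochastic, and each variable occurs in at most two faces per level. Lemma 6.1 and the Cauchy–Schwarz inequality therefore bound the contribution of level $r$ to $|\xi\cdot R\eta|$ by a constant times
$$\min\Big\{k_r^{-1/2}|\xi|\,|\eta|,\ \frac r{k_r}|\delta\xi|\,|\delta\eta|\Big\}.$$
The contribution vanishes if $k_r=r^2$. Otherwise, $r/k_r\le\sqrt{rm}/k$. Summing over $r$ and using $k_r^{-1/2}\le r^{-1/4}$ proves both estimates. ∎

### 6.3. Subsampling and the main estimate

Lemma 6.2 with $k=m$ already gives a scalable preconditioner with $O(m^4)$ blocks. To cover smaller budgets, we apply it on a sublattice.

Let $s\le m/2$ be a power of two, set $m'=m/s$, and let $G'$ be the projection $G$ for $\Lambda_{m'}$. For $y\in\Lambda_{m'}$, let $\hat\xi_y=\xi_{sy}$, and let $\bar\xi_y$ be the mean of $\xi$ over the box $sy+\{0,\dots,s-1\}^3$.

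**Lemma 6.3.** *Every lattice field satisfies*
$$|\hat\xi-\bar\xi|\lesssim|\delta\xi|,\qquad|\delta\bar\xi|\lesssim s^{-1/2}|\delta\xi|,\tag{6.4}$$
$$|G'\hat\xi|\lesssim|G\xi|+|\delta\xi|,\qquad|G\xi|\lesssim s^{3/2}\big(|G'\hat\xi|+|\delta\xi|\big).\tag{6.5}$$

*Proof.* Apply the scale-invariant Sobolev–Poincaré inequality from $H^1$ to $L^6$ to the trilinear interpolant on one box. It bounds the oscillation of $\xi$ on the box by a constant times the norm of $\delta\xi$ on that box. This gives the first estimate in (6.4). The second follows by writing $\xi_{z+se_a}-\xi_z$ as a sum of $s$ differences and averaging over the box.

Let $\tilde\xi_{y,a}$ be the mean of $\xi_{z,a}$ over the layer $z_a=sy_a+s-1$ of box $y$. The oscillation bound also gives $|\tilde\xi-\hat\xi|\lesssim|\delta\xi|$, so it suffices to prove (6.5) with $\tilde\xi$ in place of $\hat\xi$.

For $P\in P_{m'}$, let $\iota P\in P_m$ be its extension that is constant on each box. Then
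$$\xi\cdot\nabla_\Lambda\iota P=s^2\,\tilde\xi\cdot\nabla_\Lambda P,\qquad|\nabla_\Lambda\iota P|=s|\nabla_\Lambda P|.$$
Hence $|G'\tilde\xi|\le s^{-1}|G\xi|$.

Conversely, let $p\in P_m$. Define $P\in P_{m'}$ by the box averages of $p$ on $\Lambda_{m'}^\circ$. On every other box, $p$ vanishes on a full boundary layer. The discrete Poincaré and Friedrichs inequalities give $|p-\iota P|\lesssim s|\nabla_\Lambda p|$. Moreover,
$$s^3|\nabla_\Lambda P|^2=\sum_a|\iota P(\cdot+se_a)-\iota P|^2\lesssim s^2|\nabla_\Lambda p|^2.$$
Summation by parts now gives
$$\xi\cdot\nabla_\Lambda p=s^2\,\tilde\xi\cdot\nabla_\Lambda P-\sum_z(p-\iota P)(z)(\operatorname{div}_\Lambda\xi)_z\lesssim\big(s^{3/2}|G'\tilde\xi|+s|\delta\xi|\big)|\nabla_\Lambda p|.$$
Taking the supremum over $p$ proves the remaining estimate. ∎

**Theorem 6.4.** *Consider the Stokes problem under Assumption 4.1, and let $1\le t\le N^{1/3}$. There is a preconditioner of the form (3.1) with*
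$$\operatorname{nb}(B)\lesssim N^{4/3}/t,\qquad\kappa(BS)\lesssim t^{2/3}.$$

*Proof.* As before, we may assume that $t\le m$. Choose a power of two $s$ with $s\le t^{2/9}<2s$, and set $m'=m/s$ and $k=m'/\sqrt s$. Then $m'\ge2$ and $\sqrt{m'}\le k\le m'$. Take $G_0$ and $R$ from Lemma 6.2 on $\Lambda_{m'}$.

Write $\hat\xi=\bar\xi+e$. By (6.4), we have $|\delta e|\lesssim|e|\lesssim|\delta\xi|$. Using the second bound on $R$ for the terms containing $\bar\xi$ and the first for the remaining term, we obtain
$$|\hat\xi\cdot R\hat\xi|\lesssim\frac{m'}k\big(|\delta\bar\xi|^2+|\delta\bar\xi|\,|\delta e|\big)+|e|^2\lesssim|\delta\xi|^2.$$
Hence, for a sufficiently large absolute constant $c_1$, the form
$$\xi\cdot M\xi=c_1\big(|\delta\xi|^2+m^{-2}|\xi|^2\big)+\hat\xi\cdot(G_0+R)\hat\xi$$
is equivalent to $|\delta\xi|^2+m^{-2}|\xi|^2+|G'\hat\xi|^2$. By (6.5), $s^{-3}E\lesssim M\lesssim E$. Also,
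$$\operatorname{nb}(M)\lesssim m^3+(m')^3k=m^3+m^4s^{-9/2}\lesssim m^4/t.$$
Since $s^3\le t^{2/3}$, Corollary 4.3(b), applied to a multiple of $M$, finishes the proof. ∎

**Remark 6.5.** Theorem 5.4 is also sharp. The function $\varphi_{2r,z}$ is a nonnegative combination of the $\varphi_{r,z'}$ with coefficients summing to $8$, and each $\varphi_{r,z'}$ receives total weight at most one. Thus $q_{2r}\le4q_r$. By (6.2), replacing $|G\xi|^2$ in (4.1) by $\sum_{r\le\rho}q_r(\xi)$ gives a preconditioner with couplings of range $O(\rho)$ and condition number $O((m/\rho)^2)$.

## 7. Conclusion

Although the two-level theory of [12] treats Laplace and Stokes problems alike, its dense coarse solve plays different roles in the two models. For separated Laplace configurations, a matrix with $O(N)$ entries can replace it. For Stokes configurations satisfying Assumption 4.1, a bounded condition number requires order $N^{4/3}$ blocks, and that many suffice. Below this threshold, Theorems 5.2 and 6.4 agree up to the factor $\log(et)$.

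The lower bounds count entries of the preconditioner, or entries per row of a factor. They are not bounds on arithmetic cost, since multilevel methods can apply dense matrices quickly. The upper bound is a theoretical construction whose constants we have not optimized or tested numerically. It remains open whether the logarithmic factor can be removed, and whether $O(N^{4/3})$ blocks suffice for every Stokes configuration satisfying only Assumption 2.1.
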